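# When Is a Pivot-Based Confidence Region Bounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverting the studentized score gives confidence regions that remain valid under misspecification and often cover better than sandwich ellipsoids. We determine when these regions are bounded. For a broad class of likelihoods, concave or not, the lower limit of the pivot at infinity equals that of the effective sample size of the log-likelihood contributions. The identity is exact in finite samples, and it separates working models that are usually treated as interchangeable. With $p$ Gaussian covariates, a bounded region requires order $p$ observations under the logit link and order $p^{3/2}$ under the probit link, where we find the sharp constant. Under the complementary log-log link, and in Poisson regression, no sample size is enough. In Poisson regression the region fails to shrink to the pseudo-true parameter even within a fixed ball once $p\gg(\log n)^2$.

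## 1 Introduction

A confidence region should contain the target parameter and exclude values that fit the data badly. Under misspecification, the usual region is an ellipsoid built from the sandwich estimate of variance (Huber, 1967; White, 1982). An ellipsoid always excludes distant values, so work on improving it has concentrated on coverage.

Harmon and Hoff (2015) improve coverage by evaluating the variance of the score at each candidate parameter instead of at the estimate. Their pivot is a generalized score statistic (Boos, 1992), and is also the continuously updated criterion of Hansen, Heaton and Yaron (1996) applied to the score. They compare its region with the sandwich ellipsoid in fixed dimension, on a compact parameter space. Far from the estimate, however, the score and its estimated variance grow together. We therefore ask: for which working models and which data is the pivot region bounded?

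Answers exist for special estimating equations. Fieller (1954) treats a ratio of means, and Dufour and Taamouti (2005) give boundedness conditions for Anderson–Rubin regions. For linear moment conditions, Kleibergen and Mavroeidis (2009) relate the criterion at distant values to a rank statistic. Smucler, Lanni and Masip (2025) characterize unbounded score sets for a scalar treatment effect. Schlemper and Moreira (2026) develop exact inversion for polynomial and rational moment conditions. These results use the algebraic form of the equations, which most likelihood scores lack. They are also motivated by weak identification, where unbounded regions are unavoidable (Dufour, 1997). Freedman (2007) describes other failures of the score test, caused by negative observed information or spurious roots.

We give one criterion that covers linear and nonlinear models alike. It involves no derivatives and no matrix inverse. It shows that the region can be unbounded at every sample size even when the model is correct, strongly identified and strictly log-concave.

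Section 2 states the criterion, and Section 3 illustrates it with one parameter. Section 4 evaluates it in regression models and finds the sample sizes they require. Section 5 examines Poisson regression on a compact parameter space. Proofs are in the appendices.

## 2 The Pivot at Infinity

Fix the data. Let $\Theta\subseteq\mathbb R^p$ be open, and let $\ell_i(\theta)=-\log f(y_i;\theta)$ be the loss of observation $i$ under the working model, conditional on any covariates. Write $\ell=(\ell_1,\dots,\ell_n)^T$ and $L=\sum_i\ell_i$. Let $J$ be the $n\times p$ Jacobian of $\ell$, and let $|\cdot|$ denote Euclidean length. The pivot and its region are

$$
Q(\theta)=\nabla L^T\Big(\sum_i\nabla\ell_i\nabla\ell_i^T\Big)^{+}\nabla L,
\qquad R=\{\theta\in\Theta:Q(\theta)\le c\},
$$

where $+$ is the Moore–Penrose inverse. The usual choice is $c=\chi^2_{p,1-\alpha}$.

We write $\theta\to\infty$ when $\theta$ leaves every compact subset of $\Theta$, and call $R$ *bounded* if it lies in such a subset. For $\Theta=\mathbb R^p$ these terms have their usual meanings. We make two assumptions.

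**(A1)** Each $\ell_i$ is continuously differentiable, and $L(\theta)\to\infty$ as $\theta\to\infty$.

**(A2)** The map $\ell$ is *tame*, meaning that it is definable in an o-minimal expansion of the real field.

For a smooth concave log-likelihood on $\mathbb R^p$, (A1) holds whenever the maximizer exists and is unique. Assumption (A2) excludes endless oscillation. It holds whenever $\Theta$ and $\ell$ have finite descriptions using arithmetic, inequalities, real powers, $\exp$, $\log$ and the normal distribution function $\Phi$ (Speissegger, 1999). Neither assumption concerns how the data were generated.

Now define

$$
N(\theta)=\frac{\{\sum_i\ell_i(\theta)\}^2}{\sum_i\ell_i(\theta)^2},
\qquad N_\infty=\liminf_{\theta\to\infty}N(\theta).
$$

This is the effective sample size of Kish (1965), with the losses as weights. It equals $m$ when $m$ observations share the total loss equally. Adding constants to the losses does not change $N_\infty$. Thus we could also take $N$ to be the squared, uncentered form of the statistic of Vuong (1989) for comparing $\theta$ with the estimate.

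**Theorem 1.** *Under (A1) and (A2),*

$$
\liminf_{\theta\to\infty}Q(\theta)=N_\infty .
$$

*Hence $R$ is bounded if $c<N_\infty$ and unbounded if $c>N_\infty$. The second conclusion needs only (A1).*

*Proof.* See Appendix A.

Geometrically, $Q(\theta)$ is the squared length of the projection of $\mathbf 1=(1,\dots,1)^T$ onto the tangent space of the surface $\ell(\Theta)$. The quantity $N(\theta)$ is the squared length of its projection onto the single direction $\ell(\theta)$. The two can have different limits along a given path, but their lower limits over all paths agree.

## 3 One-Parameter Examples

With one parameter, Theorem 1 amounts to l'Hôpital's rule. The two scalar examples of Harmon and Hoff provide a direct check.

### 3.1 Poisson Mean

Here $\Theta=(0,\infty)$ and $\ell_i=\theta-y_i\log\theta$, with some $y_i>0$. As $\theta$ increases, the losses become equal in ratio and $N\to n$. As $\theta\to0$, they become proportional to the counts. Therefore $N_\infty=(\sum y_i)^2/\sum y_i^2$. The explicit pivot $\{\sum(y_i-\theta)\}^2/\sum(y_i-\theta)^2$ has the same two limits.

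### 3.2 A Single Slope

With $\ell_i=(y_i-\theta x_i)^2/2$ we get $N_\infty=(\sum x_i^2)^2/\sum x_i^4$. The inequality $c<N_\infty$ is Fieller's condition for a finite interval.

### 3.3 An Oscillating Likelihood

Assumption (A2) cannot simply be dropped. Take $\ell_1=\theta^2+2n\sin(\theta^2)$ and $\ell_i=\theta^2$ for $i>1$. Then (A1) holds and $N_\infty=n$. However, $L'=2n\theta\{1+2\cos(\theta^2)\}$ has arbitrarily large roots, and $Q$ vanishes at each of them.

## 4 Multi-Parameter Theory and Examples

We now take $\Theta=\mathbb R^p$ and $\ell_i(\theta)=\rho(y_i,x_i^T\theta)$. We assume that $\rho$ is continuously differentiable in its second argument, that (A2) holds, and that the design has full column rank.

### 4.1 Finite-Sample Results

Say that $\rho$ has *order* $q\ge1$ if, as $|\eta|\to\infty$,

$$
\rho(y,\eta)=\psi(y,\eta)+o(|\eta|^q),\qquad
\psi(y,\eta)=\omega_+(y)\,\eta_+^q+\omega_-(y)\,\eta_-^q .
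$$

Here $\omega_\pm\ge0$ and $\eta_\pm=\max(\pm\eta,0)$. Write $\psi_i(v)=\psi(y_i,x_i^Tv)$.

**Theorem 2.**

*(a) Logarithmic growth. Suppose that $\rho(y_i,\eta)/\log|\eta|$ tends to a common constant $\gamma>0$ as $|\eta|\to\infty$. Then (A1) holds and*

$$N_\infty=\min_{v\ne0}\#\{i:x_i^Tv\ne0\}.$$

*(b) Polynomial growth. Suppose that $\rho$ has order $q$ and $\sum_i\psi_i(v)>0$ for all $v\neq0$. Then (A1) holds and*

$$
N_\infty=\min_{|v|=1}\frac{\{\sum_i\psi_i(v)\}^2}{\sum_i\psi_i(v)^2}. \tag{1}
$$

*(c) Exponential growth. Suppose that (A1) holds, each $\ell_i$ is bounded below, and*

$$\ell_i(\theta)=\gamma_i\exp(\sigma x_i^T\theta)+O(1+|\theta|),$$

*where $\sigma\in\{-1,1\}$ and the $\gamma_i\ge0$ are not all zero. If the $x_i$ are distinct and nonzero, then $N_\infty=1$.*

*Proof.* See Appendix A.

Part (a) covers regression with Student-$t$ errors of fixed scale, whose log-likelihood is not concave. If every $p$ covariate vectors are linearly independent, then $N_\infty=n-p+1$.

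Part (b) covers logit, probit and negative binomial regression with fixed dispersion. It also recovers the linear case of least squares. There, choosing $(x_i^Tv)_i$ proportional to a column of the hat matrix gives $N_\infty\le h^{-2}$, where $h$ is the largest leverage. With six coefficients, as in Harmon and Hoff's data example, one leverage above $0.282$ makes the 95% region unbounded.

Part (c) covers Poisson regression and fixed-shape gamma regression with the log link. It also covers binary regression with the complementary log-log link when at least one failure is observed. One continuous covariate makes the $x_i$ distinct almost surely. The 95% region is then unbounded whenever the estimate exists, however large the sample.

In Poisson regression the unbounded part is also large.

**Proposition 1.** *Let $\rho(y,\eta)=e^\eta-y\eta$, $n\ge2p$ and $c>p$. Suppose that the $x_i$ are distinct and every $p$ of them are linearly independent. Then*

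$$
\liminf_{t\to\infty}\frac{\operatorname{vol}(R\cap\{|\theta|\le t\})}{\operatorname{vol}\{|\theta|\le t\}}\ge\frac12 .
$$

*The ratio tends to one if every open half-space through the origin contains at least $p$ of the $x_i$.*

*Proof.* See Appendix A.

In the last case, the proof shows that $Q\to p$ along almost every ray, although $\liminf Q=1$. Limits along typical rays therefore do not reveal the threshold in Theorem 1.

### 4.2 Asymptotics in Growing Dimension

For polynomial growth, it remains to find how many observations are needed. We use the following sampling scheme, with $c=\chi^2_{p,1-\alpha}$ and $\alpha$ fixed.

**(G)** The observations are independent, and $x_i=(s_i,g_i)$. The pair $(s_i,y_i)$ has a fixed distribution. The vector $s_i\in\mathbb R^k$ is sub-Gaussian, has first coordinate one, and has a nonsingular second-moment matrix. The vector $g_i\sim N(0,I_{p-k})$ is independent of $(s_i,y_i)$. Both $n$ and $p$ tend to infinity.

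The pivot is invariant under linear reparametrization. Thus (G) includes Gaussian covariates with any nonsingular covariance, when the response depends in a fixed way on finitely many standardized linear combinations of them. The working model need not be correct.

For an independent standard normal $Z$, put

$$
m_*=\inf_{a\in\mathbb R^k}E\,\psi(y,s^Ta+Z).
$$

**Theorem 3.** *Assume (G). Let $\rho$ have order $q$, with $\max\{\omega_+(y),\omega_-(y)\}=1$ for all $y$. Suppose that $E\psi(y,s^Ta)>0$ for all $a\ne0$. Then $m_*>0$, and the following hold.*

*(a) If $q=1$, there is a constant $C$ such that $P(R\text{ is bounded})\to1$ whenever $n\ge Cp$.*

*(b) If $q>1$, $n/p\to\infty$ and $n/p^{(q+1)/2}\to\tau\in[0,\infty]$, then $N_\infty/p\to(\tau m_*)^2$ in probability. Consequently,*

$$
P(R\text{ is bounded})\to
\begin{cases}1,&\tau m_*>1,\\ 0,&\tau m_*<1.\end{cases}
$$

*Proof.* See Appendix B.

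The order in (a) is optimal, because $Q\le n$ and $c/p\to1$. For the loss $|y-\eta|^q$, the constant in (b) is $m_*=E|Z|^q$.

### 4.3 Binary Regression

Code the responses as $y=\pm1$. The logit loss $\log(1+e^{-y\eta})$ has $\psi=(y\eta)_-$. The probit loss $-\log\Phi(y\eta)$ has $\psi=(y\eta)_-^2$ after multiplication by two, which leaves $Q$ unchanged.

For either link, (1) and the Cauchy–Schwarz inequality bound $N_\infty$ by the number of errors made by any linear classifier. For nonseparable data, a classifier with fewer than $c$ errors therefore certifies that $R$ is unbounded.

Under the conditions of Theorem 3, the three standard links compare as follows.

| Link | Growth of the loss | Sample size for a bounded region |
|---|---|---|
| Logit | linear | of order $p$ |
| Probit | quadratic | $(1+o(1))\,p^{3/2}/m_*$ |
| Complementary log-log | exponential | none suffices |

The probit constant is $m_*=\min_aE(y\,s^Ta+Z)_-^2$. For logistic responses with Gaussian covariates, this is the constant of Candès and Sur (2020), who show that the data cease to be separable at $n\sim p/m_*$. So the probit estimate begins to exist at $p/m_*$ observations, while its pivot region becomes bounded only at $p^{3/2}/m_*$. For fair coin-toss responses the two thresholds are $2p$ and $2p^{3/2}$.

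## 5 Poisson Regression on a Compact Set

One might hope that the extra points of $R$ are too remote to matter, so that a compact parameter space removes them. For Poisson regression we can find where they begin.

Assume (G), and write $\theta=(a,b)$ to match $x=(s,g)$. Suppose that $y\ge0$, $Ey^2<\infty$, and $E(e^{s^Ta}-y\,s^Ta)$ has a minimizer $a^*$. The pseudo-true parameter is then $\theta^*=(a^*,0)$. Let $e_1$ denote the intercept direction.

**Theorem 4.** *Suppose that $p/n\to0$ and $(\log n)/\sqrt p\to r\in[0,\infty]$. Fix $t\in(0,\infty)$.*

*(a) If $t<r$ and $0<\epsilon<K$, then with probability tending to one, $R$ contains no point with $|b|\le t$ and $\epsilon\le|\theta-\theta^*|\le K$.*

*(b) If $t>r$, there are random points $\tilde\theta=(\tilde a,\tilde b)$ such that*

$$
Q(\tilde\theta)\le1+o_P(1),\qquad |\tilde b|\to_P t,\qquad \tilde a\to_P a^*-\tfrac12t^2e_1 .
$$

*In particular, $\tilde\theta\in R$ with probability tending to one.*

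*Proof.* See Appendix B.

If $p=o(\log^2n)$, the part of $R$ in any fixed ball about $\theta^*$ shrinks to $\theta^*$. If $\log^2n\ll p\ll n$, this fails in every such ball. At the offending points the pivot is at most about one, against a critical value of about $p$.

## 6 Discussion

The pivot region is unbounded when, far from the estimate, the loss can be concentrated on effectively fewer than $c$ observations. How easily this happens depends on the tails of the working model, which may have little influence on the fit.

These results do not contradict the coverage findings of Harmon and Hoff, since coverage depends only on $Q(\theta^*)$. They show that compactness and a restriction on dimension are both needed in an efficiency comparison of the whole region. A numerical search outward from the estimate can return a small set and miss most of the region. Under (A1), intersecting $R$ with $\{L\le\min L+K_n\}$ restores boundedness. If $K_n\to\infty$ and $L(\theta^*)-\min L=O_P(1)$, as in regular models of fixed dimension, this leaves the limiting coverage unchanged.

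Theorem 1 does not decide the case $c=N_\infty$. We have also not determined the sharp constant for the logit link, or extended Theorems 3 and 4 beyond (G).

## Appendix A: Finite-Sample Results

The first lemma is the familiar reweighting form of Euclidean likelihood (Owen, 1991).

**Lemma 1.** *At every $\theta$,*

$$Q=\min\{|w|^2:J^Tw=J^T\mathbf 1\},$$

*and $(\mathbf 1^TJu)^2\le Q\,|Ju|^2$ for all $u\in\mathbb R^p$.*

*Proof.* Let $P=J(J^TJ)^+J^T$ be the projection onto the column space of $J$. Then $Q=|P\mathbf 1|^2$. The constraint says that $Pw=P\mathbf 1$, and its shortest solution is $w=P\mathbf 1$. The inequality follows from $\mathbf 1^TJu=(P\mathbf 1)^TJu$. ∎

The next proof minimizes a perturbed objective, in the spirit of Ekeland (1974).

**Lemma 2.** *Under (A1), $\liminf_{\theta\to\infty}Q\le N_\infty$.*

*Proof.* Fix $\gamma>\sqrt{N_\infty}$ and $r>0$, and let $L_0=\min L$. Since $L\le\sqrt n\,|\ell|$, we have $|\ell|\to\infty$ as $\theta\to\infty$. Along a sequence attaining $N_\infty$, it follows that $\gamma|\ell|-L\to\infty$. We can therefore choose $\theta_1$ such that $r_1=|\ell(\theta_1)|>r+1$ and

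$$L(\theta_1)-\gamma(r_1-r-1)<L_0.$$

Choose a bounded $C^1$ function $\phi$ with $0\le\phi'\le\gamma$, with $\phi=0$ on $[0,r]$, and with $\phi'=\gamma$ on $[r+1,r_1]$. The function

$$F(\theta)=L(\theta)-\phi(|\ell(\theta)|)$$

is $C^1$ and tends to infinity as $\theta\to\infty$. It therefore has a minimizer $\theta_2\in\Theta$. We have $F(\theta_1)<L_0$, whereas $F\ge L_0$ wherever $|\ell|\le r$. Hence $|\ell(\theta_2)|>r$.

The equation $\nabla F(\theta_2)=0$ reads

$$J^T\mathbf 1=J^Tw,\qquad w=\phi'(|\ell|)\,\ell/|\ell| .$$

Lemma 1 gives $Q(\theta_2)\le\gamma^2$. As $r\to\infty$, these points leave every compact set, because $|\ell|$ is continuous. Letting $\gamma\downarrow\sqrt{N_\infty}$ completes the proof. ∎

For the reverse inequality we use standard facts about o-minimal structures (van den Dries, 1998, Chapters 1, 3, 6 and 7).

1. Definability is preserved by first-order formulas, and hence by composition, differentiation and taking images.
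2. A definable subset of $\mathbb R$ is a finite union of points and intervals.
3. A definable family of nonempty sets has a definable selection.
4. A definable function on $(t_0,\infty)$ is eventually $C^1$ and monotone.

Differentiating along a selected curve is a standard device in this subject; see Kurdyka (1998).

**Lemma 3.** *Under (A1) and (A2), if $R$ is unbounded for some $c>0$, then $N_\infty\le c$.*

*Proof.* Lemma 1 and fact 1 show that $R$ and $L(R)$ are definable. By (A1), $L(R)$ is unbounded above, so it contains an interval $(t_0,\infty)$. Select a definable curve $\theta(t)\in R$ with $L(\theta(t))=t$. This curve tends to infinity and is eventually $C^1$.

Put $f_i(t)=\ell_i(\theta(t))$, so that $\sum_if_i'(t)=1$. Lemma 1 with $u=\theta'(t)$ gives

$$1\le c\sum_if_i'(t)^2 .$$

Each $f_i'$ is eventually monotone, so it has a limit $\pi_i\in[-\infty,\infty]$. Integration gives $f_i(t)/t\to\pi_i$. Therefore

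$$
\frac1{N(\theta(t))}=\sum_i\Big\{\frac{f_i(t)}t\Big\}^2\longrightarrow\sum_i\pi_i^2\ge\frac1c ,
$$

where the limit may be infinite. Thus $N_\infty\le c$. ∎

**Proof of Theorem 1.** For every $c>\liminf Q$ the region is unbounded, so Lemma 3 gives $N_\infty\le\liminf Q$. Lemma 2 gives the reverse inequality. ∎

**Proof of Theorem 2.** (a) Call the stated minimum $m$. The $m$th largest of the numbers $|x_i^Tv|$ is continuous and positive on the unit sphere, so it is bounded away from zero there.

Put $\pi_i=\ell_i(\theta)/(\gamma\log|\theta|)$. Uniformly as $|\theta|\to\infty$, every $\pi_i$ lies in $[-o(1),1+o(1)]$, and at least $m$ of them equal $1+o(1)$. Hence

$$\sum_i\pi_i\ge m-o(1),\qquad \sum_i\pi_i^2\le\sum_i\pi_i+o(1).$$

This proves (A1) and $N_\infty\ge m$. For a minimizing $v$, the other $n-m$ losses are constant along the ray $tv$, so $N(tv)\to m$.

(b) For each $\epsilon>0$, we have $|\rho(y_i,\eta)-\psi(y_i,\eta)|\le\epsilon|\eta|^q+C_\epsilon$. Thus $t^{-q}\ell_i(tv)\to\psi_i(v)$ uniformly on the unit sphere. On that sphere $\sum_i\psi_i$ has a positive minimum. Both claims follow.

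(c) After adding constants, the losses are nonnegative, so $N_\infty\ge1$. Among the indices with $\gamma_i>0$, let $j$ maximize $|x_i|$. Every other such index satisfies $x_i^Tx_j<|x_j|^2$. Along $\theta=\sigma tx_j$, the loss $\ell_j$ grows exponentially and $\ell_i/\ell_j\to0$ for all $i\ne j$. Hence $N\to1$ along this ray. ∎

**Proof of Proposition 1.** For almost every $v$, the numbers $x_i^Tv$ are distinct and nonzero. Suppose that at least $p$ are positive, and label them in decreasing order. The rows of $J(tv)$ are $r_ix_i^T$, where $r_i=e^{tx_i^Tv}-y_i$. For $j\le p<i$, we have $r_i/r_j\to0$.

Write $x_i=\sum_{j\le p}\beta_{ij}x_j$. For large $t$, the column space of $J(tv)$ is

$$
\Big\{z\in\mathbb R^n:z_i=\sum_{j\le p}\beta_{ij}\frac{r_i}{r_j}z_j\ \text{ for all }i>p\Big\}.
$$

It converges to the span of the first $p$ coordinate vectors. Therefore $Q(tv)\to p<c$.

Since $n\ge2p$, this argument applies to at least one of $v$ and $-v$. Under the half-space condition it applies to both. The volume ratio is the average of $1\{tv\in R\}$ over the unit ball, so Fatou's lemma proves both claims. ∎

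## Appendix B: Asymptotic Results

We assume (G) throughout, and abbreviate "with probability tending to one" to "w.h.p." Constants do not depend on $n$ or $p$.

**Lemma 4.** *Let $f(y,\eta)\ge0$. Suppose that for each $H$, the function $f\wedge H$ is Lipschitz in $\eta$, uniformly in $y$. Suppose also that $Ef(y,x^T\theta)^2$ is bounded over $|\theta|\le K$ and over $p$. For each $\epsilon>0$ there is $C_\epsilon$ such that, if $n\ge C_\epsilon p$, then w.h.p.*

$$
\frac1n\sum_if(y_i,x_i^T\theta)\ge Ef(y,x^T\theta)-\epsilon\qquad\text{for all }|\theta|\le K.
$$

*Proof.* Choose $H$ so that $Ef-E(f\wedge H)\le Ef^2/H\le\epsilon/3$ throughout the ball. Let $D$ be the supremum over the ball of the expectation of $f\wedge H$ minus its sample mean.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) give

$$ED\le C_HK\,E\Big|\frac1n\sum_i\xi_ix_i\Big|\le C\sqrt{p/n},$$

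where the $\xi_i$ are independent random signs. This is at most $\epsilon/3$ when $C_\epsilon$ is large. Changing one observation changes $D$ by at most $H/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}D\le H^2/n$, and so $D\le2\epsilon/3$ w.h.p. ∎

**Lemma 5.** *For $q\ge1$ there is $C_1$ such that, w.h.p., every unit vector $v=(a,b)$ satisfies*

$$
\Big(\sum_i|x_i^Tv|^{2q}\Big)^{1/(2q)}\le|b|\sqrt p+C_1n^{1/(2q)} .
$$

*Proof.* Let $G$ have rows $g_i^T$, and let $T\subset\mathbb R^n$ be the unit ball of the norm dual to $\|\cdot\|_{2q}$. Then $T$ lies in the Euclidean unit ball. Chevet's inequality, with the constant of Gordon (1985), gives

$$
E\sup_{|b|=1}\|Gb\|_{2q}
=E\sup_{|b|=1,\,z\in T}z^TGb
\le\sqrt p+E\|\zeta\|_{2q}
\le\sqrt p+Cn^{1/(2q)},
$$

where $\zeta\sim N(0,I_n)$. The supremum is a 1-Lipschitz function of $G$, so its variance is at most one. Also, $\sum_i|s_i|^{2q}\le Cn$ w.h.p. The triangle inequality completes the proof. ∎

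**Proof of Theorem 3.** For $\beta\ge0$, put $m(a,\beta)=E\psi(y,s^Ta+\beta Z)$. This function is continuous and homogeneous of degree $q$. It is positive away from the origin. For $\beta=0$ this is assumed, and for $\beta>0$ it holds because $Z$ has full support.

Let $m_0>0$ be the minimum of $m$ on $|a|^2+\beta^2=1$. Then $m(a,1)\ge m_0(1+|a|^2)^{q/2}$, so $m_*$ is positive and is attained at some $a_0$. Every unit vector $v=(a,b)$ satisfies

$$
E\psi_i(v)=m(a,|b|)\ge\max\{m_0,\ m_*|b|^q\}. \tag{2}
$$

*Lower bound for $N_\infty$.* Fix $\epsilon\in(0,1)$. By Lemma 4, if $n/p$ is large enough, then w.h.p.

$$\sum_i\psi_i(v)\ge(1-\epsilon)\,n\,m(a,|b|)\qquad\text{for all unit }v.$$

On this event, (A1) and formula (1) hold. Since $\psi_i(v)\le|x_i^Tv|^q$, Lemma 5 and (2) give

$$
\Big(\frac p{N_\infty}\Big)^{1/(2q)}
\le(1-\epsilon)^{-1/q}\left\{\Big(\frac{p^{(q+1)/2}}{nm_*}\Big)^{1/q}
+\frac{C_1}{m_0^{1/q}}\Big(\frac pn\Big)^{1/(2q)}\right\}. \tag{3}
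$$

For $q=1$, take $\epsilon=1/2$. The right side is below $1/2$ when $n/p$ exceeds a constant. Since $c/p\to1$, Theorem 1 proves (a). Under the conditions of (b), the last term in (3) tends to zero. As $\epsilon$ is arbitrary, (3) gives the required lower bound.

*Upper bound for $N_\infty$.* Take $v=(a_0,\pm g_1/|g_1|)$, with the sign chosen so that $\omega_\pm(y_1)=1$. Then $x_1^Tv=\pm\sqrt p+O_P(1)$, and so

$$\psi_1(v)=(1+o_P(1))\,p^{q/2}.$$

Given the first observation, the other $\psi_i(v)$ are independent and have a fixed distribution with mean $m_*$. The ratio in (1) does not depend on the length of $v$. Hence

$$
\sqrt{N_\infty}\le\frac{\sum_i\psi_i(v)}{\psi_1(v)}
=1+(1+o_P(1))\frac{nm_*}{p^{q/2}} .
$$

Dividing by $\sqrt p$ gives the matching upper bound. Theorem 1 now proves (b). ∎

For the Poisson loss, define

$$M(\theta)=E\ell_i(\theta)=e^{|b|^2/2}Ee^{s^Ta}-a^TE(ys).$$

**Lemma 6.** *Under the conditions of Theorem 4, for each $K$ there is $\delta>0$ such that $\nabla^2M\succeq\delta I$ on $\{|\theta|\le K\}$. Uniformly on this ball,*

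$$L(\theta)/n\ge M(\theta)-o_P(1).$$

*The same lower bound holds for $L_-=\sum_{i\ge2}\ell_i$.*

*Proof.* For a unit vector $z$, the Cauchy–Schwarz inequality gives

$$
z^T\nabla^2M(\theta)z=E\{e^{x^T\theta}(x^Tz)^2\}\ge\frac{(E|x^Tz|)^2}{Ee^{-x^T\theta}} .
$$

The denominator is bounded on the ball. Writing $z=(z_a,z_b)$, we have $E|x^Tz|=E\big|s^Tz_a+|z_b|Z\big|$. This is a positive continuous function of $(z_a,|z_b|)$ on a fixed compact set, so it is bounded away from zero.

For the lower bound on $L$, apply Lemma 4 to $f=e^\eta$. The linear part is controlled by $|n^{-1}\sum y_ix_i-E(yx)|\to_P0$. This holds for the $s$ coordinates by the law of large numbers. For the $g$ coordinates, the expected squared norm is at most $pEy^2/n$. The same argument applies to $L_-$. ∎

**Proof of Theorem 4.** (a) Here $r>0$, so $p=O(\log^2n)$. All bounds below are uniform over the stated set of $\theta$. Put $u=\theta-\theta^*$ and

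$$d_i=u^T\nabla\ell_i(\theta)=x_i^Tu\,(e^{x_i^T\theta}-y_i),\qquad D=\sum_id_i.$$

Since $\nabla M(\theta^*)=0$, convexity, Lemma 6 and the law of large numbers at $\theta^*$ give

$$D\ge L(\theta)-L(\theta^*)\ge\delta'n\quad\text{w.h.p.},$$

for some $\delta'>0$. Convexity of each loss also gives

$$d_i\ge u^T\nabla\ell_i(\theta^*)\ge-K|\nabla\ell_i(\theta^*)|.$$

Because $E|\nabla\ell_i(\theta^*)|=O(\sqrt p)$, it follows that

$$\sum_i|d_i|\le D+O_P(n\sqrt p)=D\cdot O_P(\sqrt p).$$

Next, $\max_i|s_i|=O_P(\sqrt{\log n})$ and $\max_i|g_i|\le\sqrt p+O_P(\sqrt{\log n})$. Hence $\max_ix_i^T\theta\le(t/r+o_P(1))\log n$. Together with $\max_iy_i=O_P(\sqrt n)$, this gives

$$\max_i|d_i|\le n^{\gamma+o_P(1)},\qquad\gamma=\max(t/r,1/2)<1.$$

By Lemma 1,

$$
Q(\theta)\ge\frac{D^2}{\max_i|d_i|\,\sum_i|d_i|}\ge n^{1-\gamma-o_P(1)} .
$$

This exceeds $c=O(\log^2n)$ w.h.p.

(b) Define

$$
\theta^\circ=\Big(a^*-\tfrac12t^2e_1,\ t\frac{g_1}{|g_1|}\Big),\qquad
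T=x_1^T\theta^\circ=t\sqrt p+O_P(1).
$$

Since $t>r$, we have $e^T/n\to_P\infty$. We will minimize $L_-$ on the hyperplane $\Pi=\{\theta:x_1^T\theta=T\}$.

The equation $E(se^{s^Ta^*})=E(ys)$ gives

$$\nabla M(\theta^\circ)=\big(0,\ t\,(Ey)\,g_1/|g_1|\big).$$

If $\theta^\circ+z\in\Pi$, then $g_1^Tz_b=-s_1^Tz_a$. Thus $|\nabla M(\theta^\circ)^Tz|\le O_P(p^{-1/2})|z|$, uniformly in such $z$. For fixed $\epsilon\in(0,1)$, Lemma 6 now gives

$$
L_-(\theta^\circ+z)/n\ge M(\theta^\circ)+\delta\epsilon^2/2-o_P(1),
$$

uniformly over these $z$ with $|z|=\epsilon$.

Given $g_1$, the pairs $(y_i,x_i^T\theta^\circ)$ for $i\ge2$ are independent and have a fixed distribution. Hence $L_-(\theta^\circ)/n=M(\theta^\circ)+o_P(1)$. By convexity, w.h.p. $L_-$ has a minimizer $\tilde\theta$ on $\Pi$, and every minimizer is within $\epsilon$ of $\theta^\circ$. As $\epsilon$ is arbitrary, $|\tilde\theta-\theta^\circ|\to_P0$. This proves the claims about $\tilde a$ and $\tilde b$.

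At the minimizer, $\nabla L_-(\tilde\theta)=\lambda x_1$ for some scalar $\lambda$. Convexity gives

$$\lambda(x_1^T\theta-T)\le L_-(\theta)-L_-(\tilde\theta)\qquad\text{for all }\theta.$$

Apply this at $\theta=0$ and at $\theta=2\theta^\circ$. At both points $L_-=O_P(n)$, while Lemma 6 gives $L_-(\tilde\theta)\ge-O_P(n)$. Therefore $|\lambda|T=O_P(n)$.

Finally, $\nabla\ell_1(\tilde\theta)=(e^T-y_1)x_1$, so

$$
\nabla L(\tilde\theta)=w_1\nabla\ell_1(\tilde\theta),\qquad
w_1=1+\frac{\lambda}{e^T-y_1}=1+o_P(1).
$$

Lemma 1 with $w=(w_1,0,\dots,0)^T$ gives $Q(\tilde\theta)\le1+o_P(1)$. ∎
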